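\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}

\title{A short proof of posterior concentration\\ for Aalen counting processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Donnet, Rivoirard, Rousseau and Scricciolo on posterior concentration rates in the Aalen multiplicative intensity model. The proof rests on a factorization of the likelihood ratio and on the fact that a likelihood ratio has mean at most one. It uses neither tests nor martingale moment inequalities. It also dispenses with several hypotheses and gives a smaller remainder. As in the original proof, the remainder is obtained on the event where the exposure process is close to its mean. The 2014 statement omits this restriction, and we show by an example that it is needed.
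\end{abstract}

\section{Introduction}\label{sec:intro}

In the multiplicative intensity model of \citet{Aalen}, a counting process jumps at rate $Y_t\lambda(t)$, where the exposure $Y$ is observed and the function $\lambda$ is unknown. Poisson processes, censored lifetimes and transitions of Markov processes all fit this description, see \citet{ABGK}. Given a prior on $\lambda$, one would like to know how fast the posterior concentrates around the true function as the exposure grows.

For Poisson processes, rates were found by \citet{BSZ}. The general model was treated by \citet{DRRS}, hereafter DRRS. Their Theorem~2.1 yields $\mathbb L_1$-rates under prior mass and entropy conditions modelled on those of \citet{GGV} for densities. Its proof follows the scheme of \citet{GV} and has two long parts. For the denominator of the posterior, high moments of the log-likelihood ratio are bounded by iterating the Burkholder--Davis--Gundy inequality. For the numerator, tests are built from a Bernstein inequality for martingales. Near and distant alternatives are handled separately, once in the error bounds and again in a joint covering of the mass and the shape of $\lambda$. Later work on covariate-driven processes builds on these tests \citep{GKR}. We are not aware of a proof of the theorem along other lines.

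Here both parts are replaced by a few lines of computation. The main step is identity \eqref{eq:factor}. It writes the likelihood ratio at $\lambda$ as the product of two other likelihood ratios and an exponential whose exponent is affine in $\lambda$. The Cauchy--Schwarz inequality then controls the integrated likelihood over an entire half-space of intensities. No variance under an alternative appears, so distant alternatives need no separate treatment and the mass of $\lambda$ need not be discretized. For the denominator, one truncation and Markov's inequality, applied to a further likelihood ratio, are enough.

Several ingredients are borrowed. Bounding posterior probabilities of cells by their square roots, in place of testing, is the method of \citet{Walker} and \citet{WLP}. \citet{Xing} extends it to dependent data, taking a bound like our Proposition~\ref{prop:num} as an assumption and verifying it from tests or for Hellinger-type metrics. The shells are those of \citet{GGV}, and sets of the form $\{g>f_0\}$ already underlie the tests of DRRS. Our perturbations of the intensity are exponential tilts, as in Chernoff's method, and the truncation is that of \citet{FN}. The passage from a single likelihood ratio to the denominator is in the manner of \citet{SW}. What we add is the use of the factorization, the covering by half-spaces that it permits, and the resulting proof.

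One qualification is necessary. DRRS prove their bound on an event $\Gamma_n$ whose probability tends to one at an unspecified speed, but they state it without this restriction. We prove the restricted bound, in a stronger form. The unrestricted bound follows in the three models that motivate their paper, and it is false in general. All references to DRRS concern the arXiv text of July 2014; we make no claim about the wording of the journal version.

Section~\ref{sec:main} states the theorem and Section~\ref{sec:illus} discusses the role of $\Gamma_n$. The proof occupies Sections~\ref{sec:proofs} and~\ref{sec:aux}. The counterexample is verified in Section~\ref{sec:app}.

\subsection{Notation and set-up}

For each $n$, let $N$ be a counting process on $[0,T]$ with finite compensator $\Lambda_t=\int_0^tY_s\lambda_0(s)\dd s$, where $Y$ is non-negative and predictable. The function $\lambda_0$ does not depend on $n$. The symbols $\P$ and $\E$ always refer to this true law. Put $\mu_n(t)=\E[Y_t]$. Following DRRS, we suppose that, for a deterministic set $\Omega\subseteq[0,T]$ and constants $0<m_1\le m_2$,
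\begin{equation}\label{eq:mean}
m_1\le n^{-1}\mu_n(t)\le m_2\qquad\text{for all $t\in\Omega$ and all large $n$.}
\end{equation}
We fix $\alpha\in(0,1)$ and set
\[
\Gamma_n=\Big\{\sup_{t\in\Omega}|Y_t-\mu_n(t)|\le\alpha m_1n\Big\}\cap\big\{Y=0\text{ on }[0,T]\setminus\Omega\big\}.
\]
With $a=(1-\alpha)m_1$ and $b=2m_2$, it follows that
\begin{equation}\label{eq:Y}
an\le Y_t\le bn\quad\text{for all $t\in\Omega$, on the event $\Gamma_n$.}
\end{equation}

Integrals in time are over $\Omega$ unless limits are shown, and $\|\cdot\|_1$ is the norm of $\mathbb L_1(\Omega)$. Let $\F$ be the set of non-negative integrable functions on $\Omega$, and $\F_1$ the subset of probability densities. We write $\lambda=Mf$, with \emph{mass} $M=\|\lambda\|_1$ and \emph{shape} $f\in\F_1$. In particular $\lambda_0=M_0f_0$ on $\Omega$, with $0<M_0<\infty$. We put
\[
K=bM_0=2m_2M_0.
\]
The prior $\pi$ makes $M$ and $f$ independent, with laws $\pi_M$ and $\pi_1$. The likelihood ratio and the posterior are
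\[
L(\lambda)=\exp\Big(\int\log\frac{\lambda}{\lambda_0}\dd N-\int(\lambda-\lambda_0)Y\dd t\Big),
\qquad
\pi(\cC\mid N)=\frac{\int_{\cC}L\dd\pi}{\int_{\F}L\dd\pi}.
\]
Almost surely $N$ has no point where $\lambda_0$ vanishes, so $L$ is well defined, with $e^{-\infty}=0$. As usual, $(\lambda,t)\mapsto\lambda(t)$ and all sets considered are taken to be measurable.

\section{Posterior contraction rates for Aalen intensities}\label{sec:main}

Let $v_n$ be positive numbers such that
\[
v_n\to0\qquad\text{and}\qquad x_n:=nv_n^2\ge\log n.
\]
For $f\in\F_1$, let $h^2(f)=\int(\sqrt f-\sqrt{f_0})^2\dd t$ and $E_q(f)=\int f_0|\log(f_0/f)|^q\dd t$. Given $p\ge2$, define
\begin{align*}
B_n&=\big\{f\in\F_1:\ \max\{h^2(f),\,E_2(f),\,E_p(f)\}\le v_n^2\big\},\\
\bar S_{n,j}&=\big\{f\in\F_1:\ \|f-f_0\|_1\le2(j+1)v_n/M_0\big\},\qquad j\in\mathbb N.
\end{align*}
Finally, $D(\epsilon,S)$ is the largest cardinality of a subset of $S$ whose points are at mutual $\mathbb L_1$-distance at least $\epsilon$.

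\begin{thm}\label{thm:main}
Assume \eqref{eq:mean}, and let $\pi_M$ have a positive continuous Lebesgue density on $\mathbb R_+$. Suppose that there are sets $\F_n\subseteq\F_1$ such that:
\begin{itemize}
\item[$(i)$] $\pi_1(\F_n^c)\le e^{-(4K+2)x_n}\pi_1(B_n)$ for all large $n$;
\item[$(ii)$] for all $\zeta,\delta>0$ there is $J_0$ such that, for all large $n$ and all $j\ge J_0$,
\[
\pi_1(\bar S_{n,j})\le e^{\delta(j+1)^2x_n}\pi_1(B_n)
\qquad\text{and}\qquad
D(\zeta jv_n,\,\bar S_{n,j}\cap\F_n)\le e^{\delta(j+1)^2x_n}.
\]
\end{itemize}
Then, for some constant $J_1$,
\[
\E\big[\ind_{\Gamma_n}\,\pi(\lambda:\|\lambda-\lambda_0\|_1>J_1v_n\mid N)\big]=O(x_n^{1-p}).
\]
\end{thm}

Condition $(ii)$ forces $\pi_1(B_n)>0$, since $\bar S_{n,j}=\F_1$ when $j$ is large.

We now recall the hypotheses of Theorem~2.1 of DRRS. They include \eqref{eq:mean} and the above conditions on $v_n$ and $\pi_M$. For some $k\ge2$ and $H>0$, conditions $(i)$ and $(ii)$ are imposed with $B_n$ replaced by
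\[
\bar B_{k,n}=\Big\{f:\ h^2(f)\le\frac{v_n^2}{1+\log\|f_0/f\|_\infty},\ \max_{2\le q\le k_{[2]}}E_q(f)\le v_n^2,\ \Big\|\frac{f_0}{f}\Big\|_\infty\le n^H,\ \|f\|_\infty\le H\Big\},
\]
where $k_{[2]}$ is the least power of two not smaller than $k$, and with $4K$ replaced by
\[
\kappa_0=m_2^2M_0\Big\{\frac4{m_1}\Big(1+\log\frac{m_2}{m_1}\Big)\Big(1+\frac{m_2^2}{m_1^2}\Big)+\frac{m_2(2M_0+1)^2}{m_1^2M_0^2}\Big\}.
\]
In addition, DRRS require $\P(\Gamma_n)\to1$, together with
\begin{equation}\label{eq:extra}
\E\Big[\Big(\int(Y-\mu_n)^2\dd t\Big)^k\Big]=O(n^k)
\qquad\text{and}\qquad
\log D(\xi,\F_n)=o(n)\ \text{ for every }\xi>0.
\end{equation}

\begin{cor}[the theorem of DRRS]\label{cor:DRRS}
Under these hypotheses, there is a constant $J_1$ such that $U_n=\{\lambda:\|\lambda-\lambda_0\|_1>J_1v_n\}$ satisfies $\E[\ind_{\Gamma_n}\pi(U_n\mid N)]=O((nv_n^2)^{-k/2})$. Consequently,
\begin{equation}\label{eq:DRRS}
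\E[\pi(U_n\mid N)]\le O\big((nv_n^2)^{-k/2}\big)+\P(\Gamma_n^c)\longrightarrow0.
\end{equation}
\end{cor}

\begin{proof}
Take $p=k_{[2]}$. Two densities satisfy $\|f_0/f\|_\infty\ge1$, so $\bar B_{k,n}\subseteq B_n$. Since $m_2\ge m_1$, we have $\kappa_0\ge8m_2M_0=4K$. Thus Theorem~\ref{thm:main} applies, and $1-p\le-p/2\le-k/2$.
\end{proof}

\begin{rmk}
Neither condition in \eqref{eq:extra} is used, nor are the two sup-norm constraints and the logarithmic factor in $\bar B_{k,n}$. For $k>2$, the exponent $1-k_{[2]}$ is strictly better than $-k/2$.
\end{rmk}

\section{Illustrations with different exposure processes}\label{sec:illus}

DRRS state \eqref{eq:DRRS} without the term $\P(\Gamma_n^c)$. Their proof bounds $\E[\ind_{\Gamma_n}\pi(U_n\mid N)]$ and then appeals to $\P(\Gamma_n^c)=o(1)$, so its conclusion is Corollary~\ref{cor:DRRS}. This section explains when the term can be dropped. It plays no part in the proof of Theorem~\ref{thm:main}.

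\subsection{Poisson, censored and Markov observations}

Since $x_n=o(n)$, the term can be dropped whenever it is exponentially small in $n$. This is so in the three examples of DRRS.

For Poisson processes, $Y\equiv n$ and $\Omega=[0,T]$, so $\Gamma_n^c$ is empty.

Under right-censoring, $Y_t=\sum_{i\le n}\ind_{Z_i\ge t}$ with i.i.d.\ observed times $Z_i$. Let $\Omega=[0,\tau]$, where $m_1=\P(Z_1\ge\tau)>0$ and either $\tau=T$ or $\P(Z_1>\tau)=0$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} reads $\P(\sup_t|Y_t-\mu_n(t)|>n\epsilon)\le2e^{-2n\epsilon^2}$, and we take $\epsilon=\alpha m_1$.

For $n$ independent copies of a finite state Markov process with integrable transition intensities, $Y_t$ counts the copies in a given state just before $t$. Suppose that \eqref{eq:mean} holds and that $Y$ vanishes off $\Omega$, and put $\epsilon=\alpha m_1/4$. Cut $[0,T]$ into a fixed number of intervals, in each of which a copy jumps with probability at most $\epsilon$. By Hoeffding's bound for binomial variables, outside an event of probability $O(e^{-2n\epsilon^2})$, at most $2n\epsilon$ copies jump in each interval and $|Y-\mu_n|\le n\epsilon$ at each endpoint. Then $|Y-\mu_n|\le4n\epsilon$ everywhere, so $\Gamma_n$ occurs.

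\subsection{An exposure with a short gap}

In general the restriction to $\Gamma_n$ cannot be removed. The moment condition in \eqref{eq:extra} allows $Y$ to vanish on an interval of length $1/n$, and the data then say nothing about a spike of $\lambda$ in that interval.

\begin{prop}\label{prop:counter}
There are an Aalen model and a prior not depending on $n$ that satisfy all the hypotheses of Corollary~\ref{cor:DRRS}, for every $k\ge2$ and with $v_n=n^{-1/4}$, and for which
\[
\limsup_{n\to\infty}\ (\log n)^3\,\E\big[\pi(\lambda:\|\lambda-\lambda_0\|_1\ge1/4\mid N)\big]>0.
\]
\end{prop}

The construction is given in Section~\ref{sec:app}.

\section{Proofs}\label{sec:proofs}

From now on $n$ is large. We write $x=x_n$ and $\E_\Gamma[\,\cdot\,]=\E[\ind_{\Gamma_n}\,\cdot\,]$. We use three results, all proved in Section~\ref{sec:aux}. The first is standard, and the other two are deduced from it.

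\begin{lem}\label{lem:one}
For every $\lambda\in\F$, $\E_\Gamma[L(\lambda)]\le1$.
\end{lem}

The second says that the likelihood ratio is rarely small on the set
\[
W_n=\{Mf:\ f\in B_n,\ M_0\le M\le M_0(1+v_n^2)\}.
\]

\begin{prop}\label{prop:den}
Uniformly in $\lambda\in W_n$, $\ \P(\Gamma_n\cap\{L(\lambda)<e^{-4Kx}\})=O(x^{1-p})$.
\end{prop}

The third bounds the integrated likelihood over a half-space. Call $\cC\subseteq\F$ \emph{$r$-separated} if there is a deterministic function $\sigma:\Omega\to[-1,1]$ such that, on $\Gamma_n$,
\[
\int\sigma(\lambda-\lambda_0)Y\dd t\ge nr\qquad\text{for all }\lambda\in\cC.
\]

\begin{prop}\label{prop:num}
If $\cC$ is $r$-separated and $0<r\le2K$, then
\[
\E_\Gamma\Big[\Big(\int_{\cC}L\dd\pi\Big)^{1/2}\Big]\le\pi(\cC)^{1/2}\,e^{-nr^2/(16K)}.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $c=a^2/(64K)$. Take $J_0$ from $(ii)$ with $\zeta=a/(2K)$ and $\delta=c/12$. Fix an integer $J\ge\max\{J_0,(4K+3)/c\}$. Let $J_1=(3+2b/a)J$ and $U_n=\{\lambda:\|\lambda-\lambda_0\|_1>J_1v_n\}$.

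\medskip\noindent\emph{The denominator.}
The density of $\pi_M$ is bounded below near $M_0$, and $v_n^2\ge(\log n)/n\ge e^{-x}\log n$. Hence $\pi(W_n)\ge2e^{-x}\pi_1(B_n)$. Let $G_n$ be the part of $\Gamma_n$ on which
\[
\pi\big(\lambda\in W_n:L(\lambda)<e^{-4Kx}\big)\le\pi(W_n)/2.
\]
By Proposition~\ref{prop:den}, Fubini's theorem and Markov's inequality, $\P(\Gamma_n\setminus G_n)=O(x^{1-p})$. On $G_n$,
\begin{equation}\label{eq:den}
\int_{\F}L\dd\pi\ge e^{-4Kx}\pi(W_n)/2\ge e^{-(4K+1)x}\pi_1(B_n).
\end{equation}
Together with Lemma~\ref{lem:one} and $(i)$, this gives $\E[\ind_{G_n}\pi(f\notin\F_n\mid N)]\le e^{-x}$.

\medskip\noindent\emph{The cells.}
We cover the rest of $U_n$ by separated sets, using the decomposition
\begin{equation}\label{eq:split}
Mf-\lambda_0=(M-M_0)f+M_0(g-f_0)+M_0(f-g).
\end{equation}
For $j\ge J$, let $r_j=ajv_n/2$ and
\[
R_j=\{f\in\F_n:\ 2jv_n<M_0\|f-f_0\|_1\le2(j+1)v_n\}\subseteq\bar S_{n,j}.
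\]
By $(ii)$, a maximal packing yields at most $e^{\delta(j+1)^2x}$ balls of radius $\zeta jv_n$ that cover $R_j$ and have their centres in $R_j$. To each centre $g$ attach two \emph{cells of level $j$},
\[
\{Mf:\ f\in R_j,\ \|f-g\|_1\le\zeta jv_n,\ \pm(M-M_0)\ge0\}.
\]
Take $\sigma=\ind_{\{g>f_0\}}$ for the sign $+$, and $\sigma=-\ind_{\{g<f_0\}}$ for the sign $-$. In both cases $\sigma(M-M_0)f\ge0$. Also $\sigma(g-f_0)$ is non-negative, with integral $\|g-f_0\|_1/2>jv_n/M_0$. By \eqref{eq:Y} and \eqref{eq:split}, on $\Gamma_n$,
\[
\int\sigma(Mf-\lambda_0)Y\dd t\ge anjv_n-Kn\zeta jv_n=nr_j.
\]
We add two more cells of level $J$,
\[
\{Mf:\ M_0\|f-f_0\|_1\le2Jv_n,\ \pm(M-M_0)\ge(1+2b/a)Jv_n\}.
\]
For these, take $\sigma=\pm1$ and $g=f_0$ in \eqref{eq:split}. The integral is then at least $an|M-M_0|-2bnJv_n\ge nr_J$.

Thus there are at most $4e^{\delta(j+1)^2x}$ cells of level $j$. Each is $r_j$-separated and has prior mass at most $\pi_1(\bar S_{n,j})$. Every level that occurs has $r_j\le2K$, because $r_J\to0$ and $R_j$ is empty unless $jv_n<M_0$. If $f\in\F_n$ and $Mf$ lies in no cell, then $M_0\|f-f_0\|_1\le2Jv_n$ and $|M-M_0|<(1+2b/a)Jv_n$, so $Mf\notin U_n$.

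\medskip\noindent\emph{The sum.}
A probability is at most its square root. For a cell $\cC$ of level $j$, inequality \eqref{eq:den}, Proposition~\ref{prop:num} and $(ii)$ therefore give
\[
\E[\ind_{G_n}\pi(\cC\mid N)]
\le\Big(\frac{e^{(4K+1)x}\pi_1(\bar S_{n,j})}{\pi_1(B_n)}\Big)^{1/2}e^{-cj^2x}
\le e^{[4K+1+\delta(j+1)^2-2cj^2]x/2}.
\]
We have $3\delta(j+1)^2\le cj^2$ and $cj^2\ge(4K+3)j\ge4K+1+2j$. So the cells of level $j$ together contribute at most $4e^{(4K+1-cj^2)x/2}\le4e^{-jx}$. Altogether,
\[
\E_\Gamma[\pi(U_n\mid N)]\le\P(\Gamma_n\setminus G_n)+e^{-x}+4\sum_{j\ge J}e^{-jx}=O(x^{1-p}).\qedhere
\]
\end{proof}

\section{Auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $\rho_t=\lambda(t)/\lambda_0(t)$ if $t\in\Omega$, $\lambda_0(t)>0$ and $Y_t\le bn$, and let $\rho_t=1$ otherwise. Then $\rho$ is predictable and $\int_0^T|\rho-1|\dd\Lambda\le bn\|\lambda-\lambda_0\|_1$. The process
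\[
\mathcal E_t=\exp\Big(\int_0^t\log\rho\dd N-\int_0^t(\rho-1)\dd\Lambda\Big)
\]
solves $\mathrm d\mathcal E_t=\mathcal E_{t-}(\rho_t-1)(\mathrm dN_t-\mathrm d\Lambda_t)$ with $\mathcal E_0=1$. It is therefore a non-negative local martingale, and $\E[\mathcal E_T]\le1$ by Fatou's lemma. On $\Gamma_n$, $L(\lambda)=\mathcal E_T\exp(-\int_{\{\lambda_0=0\}}\lambda Y\dd t)\le\mathcal E_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:den}]
Let $\lambda=Mf\in W_n$. Put $u=\log(f_0/f)$ where $f_0>0$, and $u=0$ elsewhere. Set
\[
y=\frac{Kx}{8p},\qquad\theta=\frac{\log x}{2y},\qquad w=\theta\min\{u,y\}.
\]
The probability that $N$ has a point in $\{u>y\}$ is at most the expected number of such points, which is
\[
\int_{\{u>y\}}\lambda_0\mu_n\dd t\le nK\,E_p(f)\,y^{-p}\le Kxy^{-p}=O(x^{1-p}).
\]
By Lemma~\ref{lem:one} and Markov's inequality, $\P(\Gamma_n\cap\{L(e^w\lambda_0)>x^p\})\le x^{-p}$. We show that $L(\lambda)\ge e^{-4Kx}$ on $\Gamma_n$ outside these two events.

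Since $w\le\frac12\log x$, Taylor's formula gives $e^w-1\le w+\sqrt x\,w^2\le\theta u+\theta^2\sqrt x\,u^2$. Hence
\[
\theta\int u\dd N=\int w\dd N=\log L(e^w\lambda_0)+\int(e^w-1)\lambda_0Y\dd t
\le p\log x+\theta\int u\lambda_0Y\dd t+\theta^2\sqrt x\,Kx.
\]
Now $(p\log x)/\theta=Kx/4$ and $0\le M-M_0\le M_0v_n^2$, so
\begin{align}
-\log L(\lambda)&\le\int u\dd N+M_0\int(f-f_0)Y\dd t+Kx\notag\\
&\le M_0\int(f_0u+f-f_0)Y\dd t+\Big(\frac54+\theta\sqrt x\Big)Kx.\label{eq:loglik}
\end{align}
The integrand satisfies the pointwise bound
\[
f_0u+f-f_0\le\tfrac12f_0u^2+2\big(\sqrt f-\sqrt{f_0}\big)^2.
\]
This is clear where $f_0=0$. Elsewhere, if $f\le f_0$, it follows from $e^{-u}\le1-u+u^2/2$. If $f>f_0$, put $z=\sqrt{f/f_0}-1$ and add $u=-2\log(1+z)\le-2z+z^2$ to $f/f_0-1=2z+z^2$.

By \eqref{eq:Y} and the definition of $B_n$, the first term of \eqref{eq:loglik} is thus at most $\frac52Kx$. Since $\theta\sqrt x\to0$, we obtain $-\log L(\lambda)\le4Kx$ for all $n$ beyond a threshold that does not depend on $\lambda$.
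\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:num}]
Let $s=r/(4K)\le1/2$ and $\eta=1-s\sigma$, so that $1/2\le\eta\le3/2$. For every $\lambda\in\F$,
\begin{equation}\label{eq:factor}
L(\lambda)=L(\lambda_0/\eta)\,L(\eta\lambda)\,
\exp\Big(-s\int\sigma(\lambda-\lambda_0)Y\dd t+s^2\int\frac{\sigma^2}{\eta}\lambda_0Y\dd t\Big).
\end{equation}
Indeed, the factors $\eta$ cancel at the points of $N$, and the Lebesgue integrals agree because
\[
(\lambda_0/\eta-\lambda_0)+(\eta\lambda-\lambda_0)-(\lambda-\lambda_0)=(\eta-1)(\lambda-\lambda_0)+(\eta-1)^2\lambda_0/\eta.
\]
On $\Gamma_n$ and for $\lambda\in\cC$, the exponent in \eqref{eq:factor} is at most $-snr+2s^2Kn=-nr^2/(8K)$. The factor $L(\lambda_0/\eta)$ does not depend on $\lambda$. By the Cauchy--Schwarz inequality and Fubini's theorem,
\[
\E_\Gamma\Big[\Big(\int_{\cC}L\dd\pi\Big)^{1/2}\Big]
\le e^{-nr^2/(16K)}\,\E_\Gamma[L(\lambda_0/\eta)]^{1/2}\Big(\int_{\cC}\E_\Gamma[L(\eta\lambda)]\dd\pi(\lambda)\Big)^{1/2}.
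\]
Both expectations on the right are at most one, by Lemma~\ref{lem:one}.
\end{proof}

\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $T=1$, $\Omega=[0,1]$ and $\lambda_0=f_0\equiv1$. For large $n$, let $A_n$ be the event that $N$ has no point in $[0,n^{-1}\log\log n]$, and set
\[
Y_t=n\big(1-\ind_{A_n}\ind_{t>1-1/n}\big).
\]
Thus we observe a Poisson process with intensity $n\lambda$, stopped at time $1-1/n$ if $A_n$ occurs. The process $Y$ is predictable and $\P(A_n)=1/\log n$. With $m_1=\alpha=1/2$ and $m_2=1$, condition \eqref{eq:mean} holds and $\Gamma_n=A_n^c$ for large $n$, so $\P(\Gamma_n)\to1$. Moreover $\int(Y-\mu_n)^2\dd t\le n$ surely, which gives the first part of \eqref{eq:extra} for every $k$.

Let $\pi_M$ have density $\psi(M)=(1+M)^{-2}$. Let $\pi_1$ give mass $1/2$ to $f_0$ and, for each $l\ge1$, mass $\omega_l=1/(2l(l+1))$ to the density
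\[
g_l=\tfrac12+2^{l-1}\ind_{(1-2^{-l},\,1]}.
\]
Take $H=1$ and $v_n=n^{-1/4}$, so that $x=\sqrt n$, and let $\F_n=\{f_0\}\cup\{g_l:l\le e^{(\kappa_0+2)x}\}$. Since $f_0\in\bar B_{k,n}$,
\[
\pi_1(\bar B_{k,n})\ge\tfrac12,\qquad\pi_1(\F_n^c)\le\tfrac12e^{-(\kappa_0+2)x},\qquad\log|\F_n|\le(\kappa_0+3)x=o(n).
\]
These three bounds imply all the remaining hypotheses of Corollary~\ref{cor:DRRS}.

Every intensity $Mg_l$ is at distance at least $1/4$ from $\lambda_0$, because
\[
\tfrac12\le\|g_l-1\|_1\le|M-1|+\|Mg_l-1\|_1\le2\|Mg_l-1\|_1.
\]
Now let $n=2^l$. On $A_n$ the spike of $g_l$ lies where $Y$ vanishes, so $L(Mg_l)=L(Mf_0/2)$. Since $2\psi(2M)\ge\psi(M)/2$,
\[
\int_0^\infty L(Mg_l)\psi(M)\dd M=\int_0^\infty L(Mf_0)\,2\psi(2M)\dd M\ge\frac12\int_0^\infty L(Mf_0)\psi(M)\dd M.
\]
Hence $\pi(f=g_l\mid N)\ge\omega_l\,\pi(f=f_0\mid N)$ on $A_n$, which forces $\pi(f\ne f_0\mid N)\ge\omega_l/2$. Along $n=2^l$ we conclude that
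\[
\E\big[\pi(\lambda:\|\lambda-\lambda_0\|_1\ge1/4\mid N)\big]\ge\frac{1}{4l(l+1)\log n},
\]
and the right-hand side is of order $(\log n)^{-3}$.
\end{proof}

\end{document}
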